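# Exact Integrability Thresholds for a Second-Order Sufficient Condition in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoehener's second-order sufficient condition for the Bolza problem allows data that are measurable in time, but requires $f_u$ to be bounded. We determine how far this bound can be relaxed. We let the first control derivatives of the data, and their state derivatives, be dominated by an integrable function $a\ge1$. Higher control derivatives remain bounded, and the terminal cost has a Lipschitz Hessian.

Without control constraints, the condition stays sufficient for all such problems exactly when $a$ is in weak $L^{3/2}$. For a convex control set that is compact with $C^4$ boundary and positive Gauss curvature, the exact requirement is $\sup_\tau \tau a^*(\tau)^2\int_\tau^1 (a^*)^2<\infty$, where $a^*$ is the decreasing rearrangement. Thus $t^{-1/2}\log^{-\beta}(e/t)$ is allowed if and only if $\beta\ge 1/4$. If the Gauss curvature vanishes at even one point, no unbounded $a$ is allowed.

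**Résumé**

**Seuils exacts d'intégrabilité pour une condition suffisante du second ordre en contrôle optimal.** Sous les hypothèses ci-dessus, nous caractérisons les majorants intégrables de $f_u$ pour lesquels la condition de Hoehener reste suffisante. Sans contrainte, on obtient l'espace $L^{3/2}$ faible. Pour un corps convexe de bord $C^4$, on obtient une classe strictement comprise entre $L^2$ et $L^2$ faible si la courbure de Gauss est partout strictement positive, et $L^\infty$ sinon.

## 1 Introduction

We study the problem

$$\text{Minimize } J(u):=\varphi(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt, \tag{P}$$

where the state $x\colon[0,1]\to\mathbb R^n$ is absolutely continuous, the control $u\colon[0,1]\to\mathbb R^m$ is measurable, and

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(0)=x_0. \tag{1}$$

A pair satisfying (1) is a *process*.

**Definition 1.1** *A process $(\bar x,\bar u)$ is a* weak local minimizer *if, for some $\rho>0$, every process $(\tilde x,\tilde u)$ with $\|\tilde u-\bar u\|_\infty\le\rho$ satisfies $J(\tilde u)\ge J(\bar u)$. It has* quadratic growth *if, for some $c,\rho>0$, these processes satisfy $J(\tilde u)\ge J(\bar u)+c\|\tilde u-\bar u\|_2^2$.*

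Hoehener [5, Thm. 3.2] gave a sufficient condition for weak local minimality that involves the curvature of $\partial U(t)$. Neither $\bar u$ nor the data need be continuous in time. One asymmetry remains in his assumptions: $f_x$ need only be integrable along the reference process, whereas $f_u$ must be bounded.

In this note we find exactly how unbounded $f_u$ may be, for unconstrained problems, half-spaces and smooth convex bodies. The answer is a necessary and sufficient condition on each individual majorant of $f_u$, and it depends on the geometry of the control set.

The related conditions for inequality control constraints in [2], [8], [9] also concern bounded coefficients. The abstract two-norm theory [3], [7] requires the second variation to be continuous on $L^2$, which may fail once $f_u\notin L^2$. Our positive results reach beyond this range, and we know of no earlier matching counterexamples.

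The proof of sufficiency builds on the decomposition of controls in [5]. It adds a tangential correction, which handles unbounded multipliers, and a bilinear rearrangement inequality. The counterexample for degenerate curvature makes the radius of pointwise optimality shrink over time, a mechanism familiar from Dunn's work on polyhedral constraints, see [4].

## 2 Notations and assumptions

We fix a process $(\bar x,\bar u)$ and write $[t]$ for evaluation along it. We denote open balls by $B(x,\rho)$ and positive and negative parts by $s_\pm$, and we set
$$\mathcal T_B:=\{t\in[0,1]\mid \bar u(t)\in\partial U(t)\}.$$

A *gain bound* is an integrable function $a\colon[0,1]\to[1,\infty)$. We write $a^*$ for its nonincreasing rearrangement and put $\|d\|_a:=\int_0^1a|d|\,dt$. Recall that $a\in L^{3/2,\infty}$ (weak $L^{3/2}$) means $\sup_\tau\tau^{2/3}a^*(\tau)<\infty$. We shall also use the condition

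$$\sup_{0<\tau<1}\ \tau\,a^*(\tau)^2\int_\tau^1a^*(s)^2\,ds<\infty. \tag{L}$$

Given a gain bound $a$, we assume that the following hold for some $\rho_0,C_0>0$ and $k\in L^1$.

**(H1)** The maps $f$ and $\ell$ are measurable in $t$, $\ell[\cdot]$ is integrable, and $\varphi$ has a Lipschitz Hessian near $\bar x(1)$.

**(H2)** For a.e. $t$, the maps $f(t,\cdot,\cdot)$ and $\ell(t,\cdot,\cdot)$ have Lipschitz Hessians on $B(\bar x(t),\rho_0)\times B(\bar u(t),\rho_0)$. On this set, their partial derivatives of orders one to three (the last taken a.e.) are bounded by

- $k(t)$, if they contain no differentiation in $u$;
- $C_0a(t)$, if they contain exactly one;
- $C_0$, if they contain at least two.

**(H3)** The sets $U(t)$ are closed and $\mathcal T_B$ is measurable. There is a function $g$, measurable in $t$, such that for a.e. $t\in\mathcal T_B$ the following hold in $B(\bar u(t),\rho_0)$:

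- $U(t)$ is given by $g(t,u)\le0$;
- $g_{uu}(t,\cdot)$ is bounded by $C_0$ and is $C_0$-Lipschitz;
- $\nu(t):=\nabla_ug(t,\bar u(t))$ is a unit vector.

We put $G(t):=g_{uu}(t,\bar u(t))$ and let $\pi(t)$ be the orthogonal projection onto $\nu(t)^\perp$. Outside $\mathcal T_B$ we set $\nu$, $G$ and $\pi$ equal to zero. The restriction of $G(t)$ to $\nu(t)^\perp$ is the second fundamental form of $\partial U(t)$.

A *smooth convex body* is a compact convex set with nonempty interior and $C^4$ boundary. Such a set satisfies (H3), with the oriented distance as $g$. We write $\nu_b$ and $\mathrm{II}_b\ge0$ for its outer unit normal and its second fundamental form at a boundary point $b$.

The letter $C$ denotes constants that do not depend on $\varepsilon$, on $\tau$, or on the perturbation considered.

## 3 Main results

Let $\mathcal H(t,x,p,u):=\langle p,f(t,x,u)\rangle-\ell(t,x,u)$. The triple $(\bar x,\bar u,p)$ is an *extremal* if, almost everywhere,

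$$-\dot p=\mathcal H_x[t],\qquad p(1)=-\nabla\varphi(\bar x(1)),\qquad \mathcal H_u[t]=|\mathcal H_u[t]|\,\nu(t).$$

For $u\in L^\infty$, let $y$ solve $\dot y=f_x[t]y+f_u[t]u$ with $y(0)=0$. With $\mathcal H''$ the Hessian in $(x,u)$, define

$$\Phi(u):=\varphi''(\bar x(1))y(1)y(1)-\int_0^1\mathcal H''[t](y,u)(y,u)\,dt,$$

$$\Omega(u):=\Phi(u)+\int_0^1|\mathcal H_u[t]|\,G(t)(\pi u)(\pi u)\,dt.$$

Let $\mathcal C_\gamma$ be the cone of all $u\in L^\infty$ such that $\langle\nu(t),u(t)\rangle\le0$ a.e., with equality where $|\mathcal H_u[t]|\ge\gamma$. The condition of [5] reads

$$\exists\,\gamma_1,\gamma_2>0:\qquad \Omega(u)\ge\gamma_2\|u\|_2^2\quad\text{for all }u\in\mathcal C_{\gamma_1}. \tag{SC}$$

**Definition 3.1** *We say that (SC) is* valid *for $(U,a)$ if, in every problem with $U(t)\equiv U$, every extremal satisfying (H1), (H2) with gain bound $a$, and (SC) is a weak local minimizer.*

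**Theorem 3.2** *Let $a$ be a gain bound.*

1. *If $U=\mathbb R^m$, then (SC) is valid for $(U,a)$ if and only if $a\in L^{3/2,\infty}$.*
2. *If $m\ge2$ and $U$ is a half-space, or a smooth convex body with everywhere positive Gauss curvature, then (SC) is valid for $(U,a)$ if and only if (L) holds.*
3. *If $m\ge2$ and $U$ is a smooth convex body whose Gauss curvature vanishes somewhere, then (SC) is valid for $(U,a)$ if and only if $a\in L^\infty$.*

*In each case of failure there is a counterexample with $n\le2$ and polynomial $\varphi$. In it, $f$ and $\ell$ do not depend on $x$, $f$ is affine in $u$ with $\|f_u\|\le a$, and $\ell$ is quadratic in $u$ with bounded coefficients.*

The positive assertions follow from the next result, in which $U(t)$ may be nonconvex and depend on time.

**Theorem 3.3** *Let an extremal satisfy (H1)–(H3) and (SC). It has quadratic growth in each of the following cases.*

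*(a) $a\in L^{3/2,\infty}$ and $\mathcal T_B$ has measure zero.*

*(b) $a$ satisfies (L), and there are $M,\kappa>0$ such that, for a.e. $t\in\mathcal T_B$, at least one of the following holds:*

- *$|\mathcal H_u[t]|\le M$;*
- *$G(t)ww\ge\kappa|w|^2$ for all $w\perp\nu(t)$;*
- *$g(t,\cdot)$ is affine.*

**Remark 1** Every gain bound in $L^2$ satisfies (L), and (L) implies $a^*(\tau)\le C\tau^{-1/2}$. For $a(t)=\max\{1,t^{-1/2}\log^{-\beta}(e/t)\}$ with $0\le\beta<1/2$, the expression in (L) is of order $\log^{1-4\beta}(e/\tau)$ as $\tau\to0$. Hence (L) holds exactly for $\beta\ge1/4$, and it lies strictly between $L^2$ and weak $L^2$.

Condition (L) is not stable under sums. Let $a_1$ be the function above with $\beta=1/4$, and let
$$a_2=1+\sum_{j\ge1}j^{-2}\tau_j^{-1/2}\mathbf 1_{(0,\tau_j]}\in L^2,\qquad \tau_j=\exp(-2^j).$$
Both satisfy (L). For $a_1+a_2$, the expression in (L) at $\tau_j/2$ is at least a constant times $j^{-4}2^{j/2}$. So no vector space of functions describes the threshold in assertion 2.

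We prepare the proofs with three lemmas. For $0<\tau\le1$, put

$$A(\tau):=\int_0^\tau a^*,\qquad K(\tau):=\sup\Big\{\int_0^1aw\ \Big|\ 0\le w\le1,\ \int_0^1w^2\le\tau\Big\}.$$

**Lemma 3.4** *Let $0<\varepsilon\le1$ and $\|d\|_\infty,\|v\|_\infty\le\varepsilon$.*

*(a) We have $a\in L^{3/2,\infty}$ if and only if $A(\tau)^3/\tau$ is bounded. In this case*
$$\|d\|_a^3\le C\varepsilon\|d\|_2^2. \tag{2}$$

*(b) Condition (L) holds if and only if $A(\tau)K(\tau)/\tau$ is bounded. In this case (2) holds, and*
$$\|d\|_a\|v\|_a\le C\sqrt\varepsilon\,\big(\|d\|_2^2+\|v\|_1\big). \tag{3}$$

*Proof.* There is a measure-preserving map $\theta$ of $[0,1]$ with $a=a^*\circ\theta$ a.e., see [1, Ch. 2, §7]. If $0\le w\le1$ and $\int w\le\tau$, then
$$\int aw\le\int(a-a^*(\tau))_++\tau a^*(\tau)=A(\tau),$$
with equality for the indicator of $\{\theta\le\tau\}$. Also $\tau a^*(\tau)\le A(\tau)$.

Put $D(\tau):=(\int_\tau^1(a^*)^2)^{1/2}$. We claim that
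$$\max\{A(\tau),\sqrt\tau D(\tau)\}\le K(\tau)\le A(\tau)+\sqrt\tau D(\tau), \tag{4}$$
which is a case of Holmstedt's formula [6]. For the upper bound, use $w\le1$ on $\{\theta\le\tau\}$ and Cauchy–Schwarz on its complement. The indicator of $\{\theta\le\tau\}$ gives $K\ge A$. If $\sqrt\tau D>A$, then $w=\sqrt\tau\,a\mathbf 1_{\{\theta>\tau\}}/D$ is at most $1$ and gives $K\ge\sqrt\tau D$. This proves (4).

Rescaling $w$ shows that $K(\tau)/\sqrt\tau$ is nonincreasing. With $\tau_1=\|d\|_2^2/\varepsilon^2$ and $\tau_2=\|v\|_1/\varepsilon$, which we may assume positive, we have
$$\|d\|_a\le\varepsilon K(\tau_1),\qquad\|v\|_a\le\varepsilon A(\tau_2). \tag{5}$$

(a) If $A^3\le C\tau$, then $a^*(\tau)\le C\tau^{-2/3}$. Conversely, this bound on $a^*$ and (4) give $A\le K\le C\tau^{1/3}$. Then (2) follows from (5).

(b) By (4), $\tau^{3/2}a^*(\tau)D(\tau)\le A(\tau)K(\tau)$. So boundedness of $AK/\tau$ implies (L).

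Conversely, assume (L). For $s\le\tau\le1/2$ we have $a^*(s)\le Cs^{-1/2}/D(\tau)$, whence $A(\tau)\le C\sqrt\tau/D(\tau)$. Since $a\ge1$, we also have $D(\tau)^2\ge1/2$. Now (4) gives $AK\le C\tau$ for $\tau\le 1/2$, and for $\tau\ge1/2$ this is trivial. In particular $A^2\le C\tau$, so (a) applies and gives (2).

If $\tau_1\le\tau_2$, then $K(\tau_1)A(\tau_2)\le C\tau_2$. Otherwise $K(\tau_1)\le\sqrt{\tau_1/\tau_2}\,K(\tau_2)$, so $K(\tau_1)A(\tau_2)\le C\sqrt{\tau_1\tau_2}$. By (5),
$$\|d\|_a\|v\|_a\le C\big(\varepsilon\|v\|_1+\sqrt\varepsilon\,\|d\|_2\|v\|_1^{1/2}\big),$$
which implies (3). ∎

The second lemma modifies the decomposition of [5]. As $\mathcal H_u[\cdot]$ may be unbounded, it can no longer be allowed to multiply the cubic error of the constraint. Where the curvature is positive, we remove that error by shortening the tangent vector.

**Lemma 3.5** *Let an extremal satisfy (H3) and the pointwise alternative in Theorem 3.3(b), and fix $\gamma_1>0$. For small $\varepsilon$, let $\bar u+d$ be an admissible control with $\|d\|_\infty\le\varepsilon$. Then $d=u+v$ with $u\in\mathcal C_{\gamma_1}$ and $|u|,|v|\le|d|$, and the function*
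$$r:=-\mathcal H_u[t]d-\tfrac12|\mathcal H_u[t]|\,G(\pi u)(\pi u)$$
*satisfies, almost everywhere,*
$$r_-\le C\varepsilon|d|^2,\qquad|v|\le C(|d|^2+r_+). \tag{6}$$

*Proof.* We may assume $M\ge\gamma_1$. Outside $\mathcal T_B$ take $u=d$, so that $v=0$ and $r=0$.

For $t\in\mathcal T_B$, write $\lambda=|\mathcal H_u[t]|$ and $d=w-\sigma\nu$, where $w=\pi d$. From $g(t,\bar u+d)\le0$ we obtain
$$\sigma\ge\tfrac12Gdd-C|d|^3\ge-C|d|^2. \tag{7}$$
We claim that, for some constant $C_1$,
$$s_0:=\sigma-\tfrac12Gww\ge-C_1|w|^3. \tag{8}$$
Indeed, if $s_0<0$, then $|\sigma|\le C|d|^2$ by (7). Thus $|d|\le2|w|$ for small $\varepsilon$, and $|Gdd-Gww|\le C|d|^3$. Now (8) follows from (7).

Let $\mathcal T_+$ be the set of $t\in\mathcal T_B$ where $\lambda>M$ and $G\ge\kappa$ on $\nu^\perp$. Put $L=2C_1/\kappa$, assume $L\varepsilon\le1$, and define

$$u:=\begin{cases}d&\text{if }\lambda<\gamma_1\text{ and }\sigma\ge0,\\ (1-L|w|)\,w&\text{if }t\in\mathcal T_+,\\ w&\text{otherwise.}\end{cases}$$

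Then $u\in\mathcal C_{\gamma_1}$ and $|u|,|v|\le|d|$. Moreover $r=\lambda s$, where $s:=\sigma-\frac12G(\pi u)(\pi u)$.

We check the first inequality in (6) in three cases.

- If $t\in\mathcal T_+$, then $s\ge s_0+\frac12L\kappa|w|^3\ge0$.
- If $\lambda\le M$, then $r=\lambda s_0\ge-MC_1|d|^3$.
- At the remaining times $g(t,\cdot)$ is affine, so $s=\sigma\ge0$.

For the second inequality, suppose $v\ne0$. We have $|v|\le|\sigma|+L|d|^2$. If $\sigma\le0$, then (7) concludes. If $\sigma>0$, then $\lambda\ge\gamma_1$ by the definition of $u$, so
$$\sigma\le s+C|d|^2\le r_+/\gamma_1+C|d|^2.\qquad∎$$

The third lemma supplies the geometry for assertion 3. At a point of zero Gauss curvature one can find nearby secants that are flatter, by a fixed factor, than the second fundamental form predicts. We find them by the standard device of touching with a test function.

**Lemma 3.6** *Let $U$ be a smooth convex body whose Gauss curvature vanishes somewhere. For every $\rho>0$ there are points $b\in\partial U$ and $c\in U$ with $0<|b-c|\le\rho$, a number $\lambda\ge1$, and a symmetric matrix $S$ with $\|S\|=1$, such that*
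$$\lambda\,\mathrm{II}_b\,ww\ge Sww\quad\text{for all }w\perp\nu_b, \tag{9}$$
$$2\lambda\langle\nu_b,b-c\rangle\le S(b-c)(b-c)-\tfrac1{10}|b-c|^2. \tag{10}$$

*Proof.* Let $b_0$ be a point of zero Gauss curvature, with normal $\nu_0$. Put
$$\Delta(u):=\langle\nu_0,b_0-u\rangle,\qquad F:=\{u\in U\mid\Delta(u)=0\},\qquad q:=7/2.$$
Note that $\Delta\ge0$ on $U$. We choose $c\in F$ and a $C^2$ function $\phi$, positively homogeneous of degree $q$ about $c$. For small $\delta>0$, we then let $b$ minimize $\Delta-\delta\phi$ over $U$.

*Case 1: $F=\{b_0\}$.* Take $c=b_0$ and $\phi(u)=|u-c|^q$. Near $b_0$, the boundary consists of the points $b_0+z-h(z)\nu_0$ with $z\perp\nu_0$, where $h\ge0$ is $C^4$ and $h(0)=0$. There is a unit vector $e\perp\nu_0$ with $h''(0)ee=0$. Since $h(se)\ge0$ for both signs of $s$, its cubic Taylor coefficient vanishes, and $h(se)=O(s^4)$.

As $q<4$, the minimum of $\Delta-\delta\phi$ is negative, so $b\ne c$. Also $\Delta(b)\to0$ as $\delta\to0$, hence $b\to c$.

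*Case 2: $F$ has more than one point.* Let $b_1,b_2\in F$ realize the diameter of $F$, and set
$$e=\frac{b_1-b_2}{|b_1-b_2|},\qquad s=\min\{\rho/2,|b_1-b_2|\},\qquad c=b_1-se\in F.$$
Take $\phi(u)=\langle e,u-c\rangle_+^q$. Then $b_1$ is the only maximizer of $\phi$ on $F$. Comparing $b$ with $b_1$ gives $\phi(b)\ge\phi(b_1)$ and $\Delta(b)\to0$ as $\delta\to0$. Therefore $b\to b_1$ and $b-c\to se$.

In both cases, for small $\delta$ we have $0<|b-c|\le\rho$, $\phi(b)>0$, and
$$\|\phi''(b)\|\,|b-c|^2\le2q(q-1)\phi(b). \tag{11}$$
Homogeneity gives
$$\langle\nabla\phi(b),b-c\rangle=q\phi(b),\qquad\phi''(b)(b-c)(b-c)=q(q-1)\phi(b).$$

The vector $N:=\nu_0+\delta\nabla\phi(b)$ tends to $\nu_0$ as $\delta\to0$. By minimality of $b$, it is an outer normal to $U$ at $b$. Thus $b\in\partial U$ and $N=|N|\nu_b$. Differentiating $\Delta-\delta\phi$ twice along curves in $\partial U$ yields
$$|N|\,\mathrm{II}_b\ge\delta\phi''(b)\quad\text{on }\nu_b^\perp.$$
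Since $c\in F$, we also have
$$\langle N,b-c\rangle=-\Delta(b)+\delta q\phi(b)\le\delta q\phi(b).$$

Put $S:=\phi''(b)/\|\phi''(b)\|$ and $\lambda:=|N|/(\delta\|\phi''(b)\|)$. Then $\lambda\ge1$ for small $\delta$, and (9) holds. Moreover,
$$2\lambda\langle\nu_b,b-c\rangle\le\frac2{q-1}S(b-c)(b-c)=\frac45S(b-c)(b-c).$$
By (11), $S(b-c)(b-c)\ge\frac12|b-c|^2$, and (10) follows. ∎

**Proof of Theorem 3.3.** Let $\tilde u=\bar u+d$ be admissible, with $\|d\|_\infty\le\varepsilon$ small. Let $\bar x+\xi$ be its trajectory, and let $y$ be the linearized state for $d$.

By (H2) and Gronwall's lemma, the trajectory stays in the tube of (H2), and
$$\|\xi\|_\infty+\|y\|_\infty\le C\|d\|_a\le C\varepsilon.$$
The first-order Taylor remainder of $f$ is at most $C(k|\xi|^2+a|\xi||d|+|d|^2)$. Hence
$$\|\xi-y\|_\infty\le C(\|d\|_a^2+\|d\|_2^2). \tag{12}$$

Integration by parts with the adjoint equation gives
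$$\begin{aligned}J(\tilde u)-J(\bar u)={}&\varphi(\bar x(1)+\xi(1))-\varphi(\bar x(1))-\langle\nabla\varphi(\bar x(1)),\xi(1)\rangle\\&-\int_0^1\big(\mathcal H(t,\bar x+\xi,p,\bar u+d)-\mathcal H[t]-\mathcal H_x[t]\xi\big)\,dt.\end{aligned}$$
We expand to second order in $(\xi,d)$. Since $p$ is bounded, the remainder is at most
$$C|\xi(1)|^3+C\int_0^1\big(k|\xi|^3+a|\xi|^2|d|+|\xi||d|^2+|d|^3\big)dt\le C\big(\|d\|_a^3+\varepsilon\|d\|_2^2\big).$$
Replacing $\xi$ by $y$ in the quadratic terms costs at most $C\|\xi-y\|_\infty\|d\|_a$, which obeys the same bound by (12). Inequality (2) holds in both cases of the theorem, so
$$J(\tilde u)-J(\bar u)\ge-\int_0^1\mathcal H_u[t]d\,dt+\tfrac12\Phi(d)-C\varepsilon\|d\|_2^2. \tag{13}$$

In case (a), we have $\mathcal H_u[\cdot]=0$, $\Phi=\Omega$ and $\mathcal C_{\gamma_1}=L^\infty$. Quadratic growth then follows from (13) and (SC).

In case (b), write $d=u+v$ as in Lemma 3.5. By (H2), the symmetric bilinear form associated with $\Phi$ satisfies
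$$|\Phi(d_1,d_2)|\le C\Big(\|d_1\|_a\|d_2\|_a+\int_0^1|d_1||d_2|\,dt\Big).$$
Since $\Phi(d)-\Phi(u)=\Phi(d+u,v)$ and $|u|\le|d|$, inequality (3) gives
$$|\Phi(d)-\Phi(u)|\le C\sqrt\varepsilon\,\big(\|d\|_2^2+\|v\|_1\big).$$

Put $R:=\int_0^1r_+\,dt$. By (6), $\|v\|_1\le C(\|d\|_2^2+R)$. Inserting the definition of $r$ into (13) and using the bound on $r_-$, we find
$$J(\tilde u)-J(\bar u)\ge R+\tfrac12\Omega(u)-C\sqrt\varepsilon\,\big(\|d\|_2^2+R\big).$$
Finally, (SC) gives $\Omega(u)\ge\gamma_2\|u\|_2^2$, and $\|u\|_2^2\ge\frac12\|d\|_2^2-\varepsilon\|v\|_1$. For small $\varepsilon$ we conclude that
$$J(\tilde u)-J(\bar u)\ge\tfrac{\gamma_2}8\|d\|_2^2.\qquad∎$$

**Proof of Theorem 3.2.** The "if" parts follow from Theorem 3.3. In assertion 2, either $g$ is affine or the principal curvatures are bounded below by compactness. In assertion 3, a bounded $a$ satisfies (L) and makes $\mathcal H_u[\cdot]$ bounded.

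It remains to construct the counterexamples. In each of them $x_0=0$, $\bar x\equiv0$ and $J(\bar u)=0$, and (H1), (H2) are immediate.

*Assertion 1.* Let $a\notin L^{3/2,\infty}$. Take
$$\dot x=a(t)u_1,\qquad\ell=|u|^2,\qquad\varphi(x)=-x^3,\qquad\bar u\equiv0.$$
This is an extremal with $p\equiv0$, and $\Omega(u)=2\|u\|_2^2$.

Let $E$ have measure $\tau$ and satisfy $\int_Ea=A(\tau)$. The control $(\varepsilon\mathbf 1_E,0,\dots,0)$ has cost $\varepsilon^2(\tau-\varepsilon A(\tau)^3)$. By Lemma 3.4(a), for every $\varepsilon>0$ this is negative for some $\tau$.

*Assertion 2.* Suppose that (L) fails. Fix $b\in\partial U$ with normal $\nu$, a unit vector $e\perp\nu$, and $\varrho>0$ such that $B(b-\varrho\nu,\varrho)\subset U$. Take $\bar u\equiv b$ and
$$\dot x_1=a(t)\langle e,u-b\rangle,\qquad\dot x_2=a(t)\langle\nu,b-u\rangle,$$
$$\ell=\langle\nu,b-u\rangle+|u-b|^2,\qquad\varphi=-x_1x_2.$$
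This is an extremal with $p\equiv0$ and $\mathcal H_u[t]=\nu$. For $u\in\mathcal C_1$ we have $y_2\equiv0$, so $\Omega(u)\ge2\|u\|_2^2$. Thus (SC) holds.

Given $\tau$, choose $E$ as above, and choose $0\le w\le1$ with $\int w^2\le\tau$ and $\int aw\ge K(\tau)/2$. For $\varepsilon\le\varrho/2$, put
$$\sigma:=\varepsilon^2(w^2+\mathbf 1_E)/\varrho,\qquad\tilde u:=b+\varepsilon we-\sigma\nu.$$
Since $\varepsilon^2w^2/\varrho\le\sigma\le\varepsilon\le\varrho$, the values of $\tilde u$ lie in the closed ball of center $b-\varrho\nu$ and radius $\varrho$. Hence $\tilde u$ is admissible, and $\|\tilde u-\bar u\|_\infty\le2\varepsilon$.

Its running cost is at most $C\varepsilon^2\tau$, while $x_1(1)\ge\varepsilon K(\tau)/2$ and $x_2(1)\ge\varepsilon^2A(\tau)/\varrho$. Therefore
$$J(\tilde u)\le\varepsilon^2\Big(C\tau-\frac{\varepsilon}{2\varrho}A(\tau)K(\tau)\Big).$$
By Lemma 3.4(b), for every such $\varepsilon$ this is negative for some $\tau$.

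*Assertion 3.* Let $a$ be essentially unbounded. For $j\ge1$, let $b_j,c_j,\lambda_j,S_j$ be given by Lemma 3.6 with $\rho=1/j$. Choose pairwise disjoint sets $E_j$ of positive measure with $a\ge\lambda_j$ on $E_j$.

Take $n=1$ and $\varphi(x)=x$. On $E_j$, set $\bar u=b_j$ and
$$f=\lambda_j\langle\nu_{b_j},b_j-u\rangle,\qquad\ell=\tfrac1{40}|u-b_j|^2-\tfrac12S_j(u-b_j)(u-b_j).$$
At all other times let $\bar u$ be a fixed interior point of $U$, and set $f=0$ and $\ell=\frac1{40}|u-\bar u|^2$.

This is an extremal with $p\equiv-1$ and $\mathcal H_u[t]=\lambda_j\nu_{b_j}$ on $E_j$. Since $\lambda_j\ge1$, every $u\in\mathcal C_1$ is orthogonal to $\nu_{b_j}$ on $E_j$. By (9),
$$\Omega(u)=\tfrac1{20}\|u\|_2^2+\sum_j\int_{E_j}(\lambda_j\mathrm{II}_{b_j}-S_j)uu\,dt\ge\tfrac1{20}\|u\|_2^2.$$
So (SC) holds.

Now let $\tilde u_j$ equal $c_j$ on $E_j$ and $\bar u$ elsewhere. Then $\|\tilde u_j-\bar u\|_\infty\le1/j$, and (10) gives
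$$J(\tilde u_j)\le-\tfrac1{40}|E_j|\,|b_j-c_j|^2<0.$$
Hence the extremal is not a weak local minimizer. ∎

**Remark 2** The counterexamples satisfy every assumption of [5] except the boundedness of $f_u$.

In [5] the terminal cost is only $C^2$. With this regularity, the thresholds in assertions 1 and 2 both become $a\in L^2$. If $a\in L^2$, the proof of Theorem 3.3 still applies, because the terminal remainder is then $o(\|d\|_a^2)=o(\|d\|_2^2)$. For $a\equiv1$ this recovers [5, Thm. 3.2].

If $a\notin L^2$, use (4) to choose $0\le w_j\le1$ with $(\int aw_j)^2>j\int w_j^2$. Choose $\varepsilon_j\to0$ so that $\xi_j:=\varepsilon_j\int aw_j$ satisfies $\xi_{j+1}<\xi_j/4$. In the first counterexample, translated to an interior point of $U$, replace $\varphi$ by
$$\varphi(x)=-\sum_j j^{-1}\xi_j^2\,\chi(x/\xi_j),$$
where $\chi$ is smooth, supported in $(1/2,2)$, and $\chi(1)=1$. This function is $C^2$ and vanishes to second order at $0$, so (SC) is unchanged. The perturbations $u_1=\varepsilon_jw_j$ have negative cost.

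**Remark 3** The higher control derivatives in (H2) cannot in general be given an unbounded majorant $a$. Take $f=0$, $\varphi=0$ and $\bar u\equiv0$, with either $\ell=u^2-a(t)u^3$ on $U=\mathbb R$ or $\ell=u-a(t)u^2$ on $U=[0,1]$. Both problems satisfy (SC). In both, the control $\varepsilon\mathbf 1_{\{a>1/\varepsilon\}}$ has negative cost for every $\varepsilon\in(0,1]$.

**Example 1** Let $U$ be the closed unit disc, and let $a(t)=t^{-1/2}\log^{-\beta}(e/t)$ with $0\le\beta\le1/2$. Consider the problem

$$\text{Minimize }\int_0^1(1-u_2)\,dt-x_1(1)x_2(1),\qquad\dot x_1=a(t)u_1,\quad\dot x_2=a(t)(1-u_2),\quad x(0)=0.$$

The control $\bar u\equiv(0,1)$ is extremal, with $p\equiv0$. The cone $\mathcal C_1$ is given by $u_2=0$, and on it $\Omega(u)=\|u\|_2^2$ for every $\beta$. All of this coercivity comes from the curvature of the disc.

For $\beta\ge1/4$, Theorem 3.3 and Remark 1 show that $\bar u$ has quadratic growth. This includes the range $1/4\le\beta\le1/2$, in which $f_u\notin L^2$. For $\beta<1/4$, the controls constructed for assertion 2 have negative cost, since dropping the term $|u-b|^2$ only lowers $J$. Thus $\bar u$ is a weak local minimizer if and only if $\beta\ge1/4$, although the form tested in (SC) does not depend on $\beta$.
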